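# Leaderless Many-to-Many Processes: Erasing Identifiers and Deciding Safety under Bounded Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational action bases use universal guards to say that an object waits for all its partners, or that all agents act together. Their verification procedure approximates these guards, and may diverge or report spurious errors. We give an exact decision procedure for leaderless processes in which unboundedly many finite-state objects form an arbitrary many-to-many graph and synchronize along trees of relationships. We assume that relationships have acyclic life cycles, that the universal guards of an object lie outside its loops, and that global synchronizations come in a given finite sequence. Unsafe conditions may quantify universally and count neighbours.

The key is an erasure theorem: if a population of objects can run to completion while ignoring who is related to whom, then some multiple of it can do so with every relationship respected. Decidability extends to immutable attributes drawn from an acyclic, arithmetic-free database, and to immutable numbers under strict comparisons. Safety becomes undecidable with any cyclic relationship life cycle, with universal guards inside loops, or with a leader.

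## 1 Introduction

Many processes evolve a network of objects. An order is split into packages, a delivery tour carries packages of many orders, and an undelivered package joins another tour. The order is billed when all of its own packages have arrived. Proclets [van der Aalst et al., 2001; Fahland, 2019] and object-centric nets with exact synchronization [Gianola et al., 2025] were designed to express such behaviour.

Two lines of research address the verification of these processes. The first obtains decidability by limiting how objects are related:

- artifacts form a hierarchy [Deutsch et al., 2016];
- signatures are tree-like or updates are local [Calvanese et al., 2020];
- links are bounded in number and sharing is restricted [Calvanese et al., 2014];
- synchronization does not track partners [Lomazova et al., 2021].

The second keeps the relational structure and approximates the analysis. Ghilardi, Gianola, Montali and Rivkin [2022] introduced relational action bases (RABs), naming proclets and synchronous multiagent systems among their motivations. Their backward search is correct when it answers SAFE, and cannot answer UNSAFE if a safety universal invariant exists. It does not decide safety.

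We show that exact verification is possible without restricting the graph of relationships. Our main restriction bounds how often a single relationship is used. Objects may still loop, acquire any number of partners, and share them with other objects. We formalize this setting as admissible *relational networks* and make three contributions.

The first is the erasure theorem (Theorem 1). It characterizes the populations that can be executed, up to taking copies, by one counting condition and two causality conditions. None of them mentions the identity of a partner.

The second is a decision procedure for the safety of admissible networks (Theorem 2), which only asks Petri net reachability questions about a single object. To our knowledge, it is the first that combines unbounded many-to-many relationships, tracked partners and universal synchronization. Theorem 3 adds immutable database attributes and strict numerical comparisons.

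The third delimits the result (Theorem 4). In particular, with universal guards outside loops, safety over a fixed relationship life cycle is decidable exactly when that life cycle is acyclic.

When each relationship is used once, the erasure theorem follows from the characterization of continuous Petri net reachability [Fraca and Haddad, 2015], which has also been applied to leaderless rendezvous protocols [Balasubramanian et al., 2021]. The new case is that in which the same two objects must meet repeatedly. Our proof draws on four older ideas:

- counting equations for finite models [Pratt-Hartmann, 2007];
- linear systems over data [Hofman and Lasota, 2018; Ghosh et al., 2023];
- indiscernibles [Ehrenfeucht and Mostowski, 1956];
- fast-growing Ramsey subsequences [Bukh and Matoušek, 2014].

## 2 The Need of Exact Reasoning

Three phenomena determine what an exact procedure has to account for.

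**Partners do not vanish.** Suppose that every order has a package, billing requires all packages to be delivered, and delivery is disabled. No order can be billed. Instantiating the universal guard lets backward search overlook the packages and find a trace that bills one. By Corollary 1 of Ghilardi et al. [2022], this safe system has no safety universal invariant.

**Populations must add up.** Suppose that each order has two packages, each tour carries three, each package travels once, and orders are paired one-to-one with tours. Every object can find suitable neighbours locally. Yet no nonempty finite population satisfies all the requirements.

**Somebody must be last.** Suppose that every tour must end by handing its vehicle to a tour that has not ended. Each individual tour can finish, but they cannot all finish.

The last two phenomena concern all objects at once, so we allow unsafe conditions that go beyond the existential state formulae of RABs.

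## 3 Preliminaries

A *Presburger formula* is a formula of linear integer arithmetic, interpreted over $\mathbb N$. Its solutions are, effectively, the letter-count vectors of the words accepted by a finite automaton [Ginsburg and Spanier, 1966].

We write $\mathrm{cone}(X)$ for the set of finite nonnegative real combinations of vectors in $X$. *Gordan's theorem* says that, given finitely many rational vectors, either a nontrivial nonnegative rational combination of them vanishes, or a rational linear functional is positive on all of them.

A *bounded-test machine* has finite control and counters over $\mathbb N$, initially zero. A transition adds a fixed integer vector, must keep the counters nonnegative, and may emit letters. A transition that lies on no control cycle may also test a Presburger formula on the counters. The following is a consequence of known results on Petri nets.

**Lemma 1.** *Let $X$ be the set of counter vectors with which a bounded-test machine can reach its final state. Emptiness of $X$ is decidable. For every integer linear map $\delta$, the closure of $\mathrm{cone}(\delta(X))$ is defined by finitely many homogeneous rational linear inequalities.*

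Full proofs of all results are in the Appendix.

## 4 Relational Networks

### 4.1 States and steps

A *relationship life cycle* is a finite directed multigraph $R$ whose vertices are all reachable from a set of initial vertices. Its vertices are *relationship states* and its edges are *moves*. We also fix a finite set $Q$ of *object states*, some of them initial. Types of objects and relationships are recorded in their states.

**Definition 1.** A *configuration* consists of a finite nonempty set of objects, labelled by $Q$, and a finite set of relationships, labelled by states of $R$. Each relationship joins two distinct objects, one on *side* $+$ and one on side $-$. A configuration is *initial* if all its labels are initial.

The initial graph is arbitrary, as the read-only database of an RAB is. Creation is modelled by leaving an initial state that means "not yet created".

A *rule* is a triple $(q,\gamma,q')$, where $q,q'\in Q$ and $\gamma$ is a Presburger formula. Its variables count the relationships in which the object is on side $s$:

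- $m_{s,e}$ counts those that perform move $e$ in the current step;
- $n_{s,r}$ counts those in state $r$ that stay out of the step.

A rule is *testing* if it mentions some $n_{s,r}$. Testing rules express universal guards. For example, $n_{s,r}=0$ forces all relationships on side $s$ in state $r$ to participate.

**Definition 2.** A *step* over a set $\Delta$ of rules chooses a nonempty subtree of the configuration, not necessarily induced. Each relationship in the tree performs a move from its current state. Each object in the tree changes state according to a rule of $\Delta$ whose formula holds. Everything else is unchanged.

Local actions, binary interactions and synchronizations with unbounded batches are all steps.

**Example 1.** We adapt the delivery process of Fahland [2019]. An order–package relationship performs *split* and then *bill*. A tour–package relationship performs *load* and then either *deliver* or *retry*.

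An order splits with a nonempty batch of packages and later bills all of them. A tour loads a batch, loops over deliveries and retries, and finishes when nothing remains on board. A package may alternate *load* and *retry* any number of times before it is delivered and billed. The only testing rules are those for billing an order and finishing a tour.

### 4.2 Queries and phases

*Queries* describe an object and its surroundings:

$$\varphi ::= q \mid \neg\varphi \mid \varphi\wedge\varphi \mid \psi(\#_{s_1,r_1}\varphi_1,\dots,\#_{s_k,r_k}\varphi_k).$$

Here $\psi$ is a Presburger formula. The term $\#_{s,r}\varphi$ counts the relationships in state $r$ in which the object is on side $s$ and whose other end satisfies $\varphi$. A *sentence* is a Boolean combination of assertions "some object satisfies $\varphi$". Sentences can express cardinality constraints, completion of all objects, and situations in which every object waits for an unready neighbour.

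**Definition 3.** A *relational network* (RN) consists of $Q$, $R$ and a sequence of *phases* $(\Delta_1,\theta_1),\dots,(\Delta_h,\theta_h)$, each with a finite set of rules and a sentence. An *execution* starts in an initial configuration and, for $p=1,\dots,h$, takes finitely many steps over $\Delta_p$. The RN is *unsafe* if some execution satisfies $\theta_p$ at the end of every phase $p$, and *safe* otherwise.

Thus $\theta_1,\dots,\theta_{h-1}$ are global guards, and $\theta_h$ is the unsafe condition. A joint action of all agents is a phase in which each object takes one local step and whose sentence requires that all have done so.

**Definition 4.** An RN is *admissible* if:

- **(A1)** $R$ is acyclic;
- **(A2)** in each $\Delta_p$, viewed as a graph on $Q$, no testing rule lies on a cycle.

Example 1 is admissible, although its tours and packages can form arbitrarily large and complex bipartite graphs.

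An RN can be programmed as an RAB with one memory relation for objects and one for relationships. Participants are marked one at a time, integer variables hold the counts, and universal guards check that nobody was skipped. Our proofs do not use this encoding.

## 5 Erasing Identifiers

We first isolate the combinatorial problem. Fix a finite set of *scripts*, where script $\sigma$ has length $k_\sigma\ge1$. A *letter* is a triple $(\sigma,s,j)$ with $s\in\{+,-\}$ and $1\le j\le k_\sigma$. Its *dual* is $(\sigma,-s,j)$.

A *behaviour* is a finite word whose positions are partitioned into *ports*. Each port spells $(\sigma,s,1)\cdots(\sigma,s,k_\sigma)$ for some script and side. Intuitively, a behaviour is the history of one object, and a port is its view of one relationship.

A *population* $P$ is a finite nonempty multiset of behaviours. Its *multiple* $NP$ consists of $N\ge1$ copies of it. A *timing* gives each position a rational time, strictly increasing within each member.

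**Definition 5.** A *schedule* of $P$ is a timing together with a perfect matching of the ports, such that matched ports have the same script, opposite sides and the same tuple of times. An *anonymous schedule* is a timing together with a perfect matching of the positions, such that matched positions have dual letters and equal times.

In an anonymous schedule, an order may split with one package and bill another.

A population is *balanced* if each script has equally many ports on both sides. For a set $B$ of behaviours, the *forward-enabled* letters form the least set $E$ with the following property:

> If a behaviour in $B$ has a prefix $ua$, and the duals of all letters of $u$ belong to $E$, then $a\in E$.

The *backward-enabled* letters are defined in the same way from the reversed words. We call $B$ *enabled* if, for each script occurring in $B$, all its letters on both sides are forward- and backward-enabled.

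**Theorem 1 (Erasure).** *For every population $P$, the following are equivalent:*

1. *some multiple of $P$ has a schedule;*
2. *some multiple of $P$ has an anonymous schedule;*
3. *$P$ is balanced and enabled.*

*Proof sketch.* The hard direction is from 3 to 1. If no multiple has a schedule, Gordan's theorem assigns weights to timed ports so that every timing of $P$ with distinct times has positive total weight. A Ramsey argument makes the weights so far apart that one port always determines the sign. That port is selected by the first, or the last, occurrence of certain letters, which contradicts enabledness. ∎

**Example 2.** Copies can be necessary. Take one script of length two. Let $a$ have two nested ports on side $+$, and let $b$ have two crossing ports on side $-$. The population $\{a,b\}$ has an anonymous schedule but no schedule. Its double has one. The copies of $a$ use the times $\{(0,10),(4,6)\}$ and $\{(1,11),(5,7)\}$. The copies of $b$ use $\{(0,10),(1,11)\}$ and $\{(4,6),(5,7)\}$.

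## 6 Parameterized Safety Verification

Fix an admissible RN. A *profile* is a tuple $\tau=(\tau_1,\dots,\tau_h)$ of sets of subqueries of its sentences. In an execution, the profile of an object lists the subqueries it satisfies at the end of each phase. The set of profiles that occur determines the truth of every $\theta_p$.

**Scripts.** A script records two profiles $\tau^+,\tau^-$ and a path in $R$ from an initial state. Each move on the path is annotated with a phase, in nondecreasing order, and with one side called its *parent*. The other side is its *child*. By (A1), there are finitely many scripts.

The events of a script are an *open* event, followed by a *ready* event and a *go* event for each move. Splitting moves in this way lets us implement a step by the classical two-phase commit protocol.

**The machine of one object.** The machine $A$ has a counter for each letter, and its tokens are ports. Emitting $(\sigma,s,1)$ creates a token. Emitting $(\sigma,s,j)$ for $j>1$ advances a token from the counter of $(\sigma,s,j-1)$. The *state* of a port is the state of $R$ reached by the moves whose ready events it has emitted.

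The machine guesses an initial object state and a profile $\tau$. It opens any number of ports $(\sigma,s)$ whose script has $\tau^s=\tau$. In phase $p$ it repeats the following two operations freely, using only moves annotated with $p$.

- A *block* applies a rule $(q,\gamma,q')\in\Delta_p$ from the current state $q$. It first emits ready events for some moves of which the object is the parent. It then either performs a silent *commit*, or emits on one port the ready and go events of a move of which the object is the child. The moves readied in the block, together with the states of the remaining ports, must satisfy $\gamma$.
- A *release* occurs outside blocks. It emits the go event of a move of which the object is the parent.

At the end of phase $p$, the machine tests that every port has been opened and has finished all events of phases up to $p$. It also tests that $\tau_p$ obeys the semantics of queries, reading each neighbour's subqueries from the profile $\tau^{-s}$ in the script.

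For a non-testing rule, $\gamma$ is enforced by emitting the parent ready events along a finite automaton with the required letter counts. There is one automaton for each choice of the child move and its side, and one for the commit. For a testing rule, fresh counters record the moves and a test ends the block. By (A2), $A$ is a bounded-test machine.

Following individual tokens through an accepting run gives a behaviour. We keep the run, and hence the profile, attached to it.

**Lemma 2.** *For an admissible RN, a set $\Pi$ is the set of profiles of some execution if and only if it is the set of profiles of some population of behaviours of $A$ that has a schedule.*

**Safety verification procedure.** Let $\delta(b)$ be the vector that gives, for each script, the number of ports of $b$ on side $+$ minus the number on side $-$. It is a linear function of the final counters. Algorithm 1 represents the possibly infinite set $B$ by $A$ together with linear equations on these counters.

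> **Algorithm 1.**
>
> 1. For each nonempty set $\Pi$ of profiles that makes $\theta_1,\dots,\theta_h$ true, perform lines 2–6.
> 2. Let $B$ be the set of behaviours of $A$ with profile in $\Pi$.
> 3. If an integer vector $\lambda$ has $\lambda\cdot\delta(b)\ge0$ for all $b\in B$, strictly for some $b$, keep only the behaviours with $\lambda\cdot\delta(b)=0$.
> 4. If a script occurring in $B$ has a letter that is not both forward- and backward-enabled in $B$, remove all behaviours that use this script.
> 5. Repeat lines 3–4 until neither applies.
> 6. If every profile in $\Pi$ still occurs in $B$, return UNSAFE.
> 7. If no $\Pi$ succeeds, return SAFE.

**Proposition 1.** *For an admissible RN, lines 2–5 are effective and terminate. They leave exactly the behaviours that belong to a population with a schedule and with all profiles in $\Pi$.*

**Theorem 2.** *Algorithm 1 decides safety of admissible RNs.*

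**Read-only data.** Take a static database schema as in RABs, with unary functions, relations, constants and the axioms $x=\mathsf{undef}\leftrightarrow f(x)=\mathsf{undef}$. Assume that it is arithmetic-free and *acyclic*, meaning that its function symbols form no directed cycle on the sorts.

In an *RN with data*, every object has a fixed list of immutable attributes. Each attribute ranges over a database sort or over $\mathbb Q$. An object state carries a condition on the attributes of the object, and a relationship state carries a condition on the attributes of both ends. A state may be occupied only if its condition holds.

Conditions are positive Boolean combinations of database literals and strict inequalities between two numerical attributes. Safety is required for all finite database instances and all attribute values.

**Theorem 3.** *Safety is decidable for admissible RNs with immutable attributes over an acyclic, arithmetic-free database and immutable numerical attributes under strict comparisons.*

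**Limits.** Neither admissibility condition can simply be dropped, and the absence of a leader matters.

**Theorem 4.** *Even without data, safety is undecidable in each of the following cases:*

1. *over any fixed life cycle $R$ that has a cycle, with one phase and no testing rules;*
2. *under (A1) alone;*
3. *for admissible RNs, if the initial configuration must contain exactly one object in a designated state.*

*Safety of admissible RNs is Ackermann-hard.*

## 7 Conclusions

For admissible leaderless networks, universal synchronization over arbitrary many-to-many graphs can be verified exactly. Up to taking copies, tracking partners adds no obstruction beyond counting and the need for first and last events.

The result covers neither all RABs nor all proclets. Steps must be trees, attributes are immutable, and numerical equality tests are excluded. We have given no bound on the multiple in Theorem 1 and no complexity upper bound for Algorithm 1. Finding such bounds, and admitting numerical equalities, are natural next problems.

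## A Appendix

### A.1 Results from Section 3

**Proof of Lemma 1.** Give each test a flag and its own copy of the counters. The copy receives the same updates as the originals until the test is taken. At that point it is frozen and the flag is set. Each test is taken at most once, so all tests can be postponed to the end. After encoding control states by counters, $X$ is a projection of a set $Y$ that is the intersection of a vector addition system's reachability set with a Presburger set. Emptiness of $Y$ reduces to reachability, which is decidable [Mayr, 1981].

By Leroux [2013, Theorem IX.1], $Y$ is a finite union of sets $b_i+P_i$. Each $P_i$ contains $0$, is closed under addition, and generates a cone whose closure has finitely many rational generators. See Guttenberg et al. [2023, Theorem 4.4 and the proof of Proposition 3.6] for this formulation.

For $v\in P_i$, the vectors $(b_i+nv)/n$ tend to $v$. Hence the closure of $\mathrm{cone}(Y)$ is generated by these generators and the $b_i$. An integer linear image of this cone is again finitely generated by rational vectors. It is therefore closed, and equals the closure of the cone generated by the image of $Y$. Such a cone is defined by finitely many homogeneous rational inequalities. ∎

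### A.2 Results from Section 5

**Proof of Theorem 1.** A schedule gives an anonymous schedule, so 1 implies 2.

Assume 2. Counting the letters $(\sigma,\pm,1)$ shows that $P$ is balanced. Thus every letter of every occurring script occurs. Each position carries a forward-enabled letter, by induction on its time: every earlier position of the same member is matched with a dual letter at an earlier time. Reversing time gives backward enabledness. So 3 holds.

Now assume 3, and suppose that no multiple of $P$ has a schedule. Let $\Sigma$ be the set of scripts occurring in $P$. It is nonempty, since otherwise the empty matching is a schedule. We identify the sides with $\pm1$. All tuples below are increasing, and $\underline x<\underline y$ means that every entry of $\underline x$ is below every entry of $\underline y$.

*Step 1: separating weights.* A *placement* is a timing $t$ of $P$ in which all positions have distinct times. It assigns a tuple $t(\pi)$ to each port $\pi$, whose script and side we denote by $\sigma_\pi$ and $s_\pi$. For a placement into $\{1,\dots,n\}$, consider the formal sum

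$$v_t=\sum_\pi s_\pi\,[\sigma_\pi,t(\pi)].$$

Suppose that $\sum_t\lambda_tv_t=0$ for natural numbers $\lambda_t$, not all zero. Take $\lambda_t$ copies of $P$ timed by $t$, for each $t$. Every pair of a script and a tuple then has equally many ports on both sides. Matching them gives a schedule, contrary to our assumption.

By Gordan's theorem, for every $n$ there are therefore rational weights $w_\sigma(\underline x)$, defined on the $k_\sigma$-tuples from $\{1,\dots,n\}$, such that

$$\sum_\pi s_\pi\,w_{\sigma_\pi}(t(\pi))>0\quad\text{for every placement }t. \tag{1}$$

*Step 2: homogeneous weights.* There are weights on all tuples of rationals, with values in a totally ordered abelian group, that satisfy (1) and are *homogeneous*. This means that the sign of an integer combination of weights is unchanged when the rationals involved are moved by a strictly increasing map.

To see this, introduce a constant for each weight and write the requirements as first-order axioms. A finite set of axioms mentions a finite set $F$ of rationals and finitely many combinations. Using the weights of Step 1, a combination involving $d$ rationals colours the $d$-subsets of $\{1,\dots,n\}$ by its sign: negative, zero or positive. For large $n$, Ramsey's theorem gives a subset of size $|F|$ on which all these colourings are constant. Identifying $F$ with this subset, in increasing order, satisfies the finite set of axioms. Compactness gives the claim.

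Write $a\ll b$, and say that $b$ *dominates* $a$, if $m|a|<|b|$ for all $m\in\mathbb N$. This relation is transitive. If one term of a finite sum dominates all the others, the sum has the sign of that term.

*Step 3: growth.* Fix $\sigma$. For $\underline x<\underline y$, put $D(\underline x,\underline y)=w_\sigma(\underline y)-w_\sigma(\underline x)$. By homogeneity, $D$ has a fixed sign. If it is zero, then $w_\sigma$ is constant, because any two tuples lie below a common third.

Otherwise, compare $|D(\underline x,\underline y)|$ with $|D(\underline y,\underline z)|$ for $\underline x<\underline y<\underline z$. The outcome does not depend on the tuples. Suppose that the first is at most the second. For any $m$, choose $\underline y=\underline y_0<\dots<\underline y_{m+1}=\underline z$. Then

$$|D(\underline y_i,\underline y_{i+1})|\ \ge\ |D(\underline x,\underline y_i)|\ \ge\ |D(\underline x,\underline y)|.$$

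Summing over $i$ shows that $D(\underline x,\underline y)\ll D(\underline y,\underline z)$. In this case we call $\sigma$ *rising*. In the other case, the mirror argument gives $D(\underline y,\underline z)\ll D(\underline x,\underline y)$, and we call $\sigma$ *falling*.

Choose a reference tuple $\underline a_\sigma$ above $1$ if $\sigma$ is falling, and below $0$ otherwise. From now on, use only times in $(0,1)$, and put

$$u_\sigma(\underline x)=w_\sigma(\underline x)-w_\sigma(\underline a_\sigma).$$

The weights $u$ are homogeneous on $(0,1)$, since moving these times leaves their order relative to the references unchanged. They still satisfy (1), because $P$ is balanced.

Constant scripts now have weight zero, so (1) implies that some script is nonconstant. A nonconstant script has weights of one nonzero sign $\varepsilon_\sigma$. Moreover, for $\underline x<\underline y$,

$$u_\sigma(\underline x)\ll u_\sigma(\underline y)\ \text{ if $\sigma$ is rising},\qquad u_\sigma(\underline y)\ll u_\sigma(\underline x)\ \text{ if $\sigma$ is falling}. \tag{2}$$

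Indeed, in the rising case $u_\sigma(\underline x)=D(\underline a_\sigma,\underline x)\ll D(\underline x,\underline y)$, and $|D(\underline x,\underline y)|\le|u_\sigma(\underline y)|$. The falling case is symmetric.

*Step 4: one event determines the magnitude.* Let $\sigma$ be rising. The entries of a tuple $\underline x$ cut $(0,1)$ into gaps numbered $0,\dots,k_\sigma$. For a tuple $\underline y$ inside one gap, the truth of $|u_\sigma(\underline y)|\ge|u_\sigma(\underline x)|$ depends only on the number of the gap. By (2), it is false for gap $0$ and true for gap $k_\sigma$.

Let $j_\sigma$ be the first gap for which it is true, and call $x_{j_\sigma}$ the *pivot* of $\underline x$. Every open interval around the pivot contains tuples $\underline y_1<\underline y_2$ in gap $j_\sigma-1$ and $\underline y_3<\underline y_4$ in gap $j_\sigma$. Since $|u_\sigma(\underline y_2)|<|u_\sigma(\underline x)|\le|u_\sigma(\underline y_3)|$, (2) gives

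$$u_\sigma(\underline y_1)\ll u_\sigma(\underline x)\ll u_\sigma(\underline y_4). \tag{3}$$

By symmetry, falling scripts also have a pivot position $j_\sigma$ such that every interval around the pivot contains both a dominated and a dominating tuple.

Take nonconstant scripts $\sigma,\rho$, possibly equal, and tuples $\underline x,\underline x'$ for them, with the pivot of $\underline x$ below that of $\underline x'$. By homogeneity, either $|u_\sigma(\underline y)|\le|u_\rho(\underline y')|$ for all $\underline y<\underline y'$, or the opposite strict inequality holds for all such pairs.

Apply (3) in disjoint intervals around the two pivots. In the first case we get $u_\sigma(\underline x)\ll u_\rho(\underline x')$, and in the second we get the reverse. Thus, of two nonzero weights with distinct pivots, one dominates the other. The winner depends only on the two scripts and the order of the pivots.

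*Step 5: the contradiction.* Say that $\sigma$ *outranks* $\rho$ if it wins for both orders of the pivots. Let $\Sigma'$ consist of the nonconstant scripts that are not outranked.

In a placement all pivots are distinct, so one port dominates all the others. Its script is in $\Sigma'$, because every script of $\Sigma$ has a port in $P$. In particular, $\Sigma'$ is nonempty.

For distinct $\sigma,\rho\in\Sigma'$, either the later pivot always wins or the earlier pivot always wins. If the later one wins, three successive tuples for $\sigma,\rho,\sigma$ show that $\sigma$ is rising, and likewise $\rho$ is rising. If the earlier one wins, both are falling. Between two tuples of one script, (2) gives the corresponding rule. Hence either all scripts in $\Sigma'$ are falling and the earliest pivot wins, or all are rising and the latest wins.

Suppose that they are falling. Call the letters $(\sigma,s,j_\sigma)$ with $\sigma\in\Sigma'$ *marked*. A marked letter is *good* if $s=\varepsilon_\sigma$, and *bad* otherwise. By (1), the earliest marked letter of every placement is good. Any member of $P$ can be placed entirely before the others. So the first marked letter of every member, if it has one, is good.

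Since $P$ is enabled, bad letters are forward-enabled. Consider the first bad letter $a$ added in the construction of the forward-enabled set, and let $va$ be the prefix that justifies it. The first marked letter of $va$ is good, so it occurs in $v$. Its dual is bad and must have been added earlier, a contradiction.

If the scripts in $\Sigma'$ are rising, the same argument on reversed words contradicts backward enabledness. ∎

### A.3 Results from Section 6

**Proof of Lemma 2.** Given an execution, root the tree of each step arbitrarily. This determines the script of every relationship. Schedule all open events first, and then treat the steps in order.

Within a step, schedule the ready events bottom-up. Each object takes its children in an order accepted by the automaton for its rule, or in any order if the rule is testing. Then let the root commit, and schedule the go events top-down. Each participant sees one block followed by releases. Every object thus follows an accepting run of $A$ with its true profile, and the relationships match the ports.

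Conversely, take a population with a schedule. Its members will be the objects, and its matched pairs of ports the relationships. Matched ports belong to different members, since times within a member are distinct. Give the silent commits pairwise distinct times, consistently with the order of each run.

For every move, draw an arc from the child's block containing its ready event to the parent's block containing that event. A block with a commit has no outgoing arc, and every other block has exactly one. Ready times increase strictly along consecutive arcs. So the blocks form a forest whose roots are the blocks with commits. Assign to each block the commit time of its root.

We claim that the time assigned to a non-root block lies strictly between its last two events, the ready and the go shared with its parent. Use induction on the distance from the root. In the parent's run, this ready event precedes the commit or the parent's own last two events. It therefore precedes the assigned time. The go event is a release after the parent's block, so it follows the assigned time. This proves the claim.

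Consequently, successive blocks of one object receive strictly increasing times. Each tree of blocks thus contains at most one block of any object, and corresponds to a subtree of the configuration. All its blocks belong to one phase, since moves carry their phase.

Execute the trees in order of phase, and within each phase in order of commit time. This respects the order of blocks in every run. Both ports of a relationship perform a move in the same tree. By induction, the states of objects and relationships agree with the runs of $A$, and each tree is a legal step. Finally, induction on subqueries, using the tests at the ends of phases, shows that the guessed profiles are the true ones. ∎

**Proof of Proposition 1.** *Effectiveness.* Lines 3 and 4 add linear equations on the final counters, so $B$ is always given by a bounded-test machine. Such machines are closed under products with finite automata. By Lemma 1, we can decide whether a script or a profile occurs in $B$. We can also decide whether some behaviour has a prefix $ua$, or a suffix $au$, with $u$ over a given set of letters. Hence the enabled letters are computable.

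For line 3, run two searches in parallel:

- Enumerate integer vectors $\lambda$, checking the two required conditions by Lemma 1.
- Enumerate finite sets $Y\subseteq\delta(B)$ with $\mathrm{cone}(Y)=\mathrm{span}(Y)$, checking $\delta(B)\subseteq\mathrm{span}(Y)$ by Lemma 1.

Let $C=\mathrm{cone}(\delta(B))$. If $C$ is a linear subspace, no suitable $\lambda$ exists. The second search then succeeds, since a basis of $C$ and its negatives are generated by finitely many vectors of $\delta(B)$.

If $C$ is not a subspace, the second search fails. The closure of $C$ is not a subspace either, because a convex set that is dense in a subspace equals that subspace. By Lemma 1, this closure is defined by rational inequalities, and at least one of them is not identically zero on it. So the first search succeeds.

*Termination.* Line 3 lowers the dimension of $\mathrm{span}(\delta(B))$. Line 4 lowers the number of occurring scripts. Neither quantity ever increases.

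*Correctness.* Let $P$ be a population within the current $B$ that has a schedule. By Theorem 1, it is balanced and enabled. In line 3, the nonnegative numbers $\lambda\cdot\delta(b)$ sum to zero over $P$, so all its members survive. Letters enabled in $P$ are enabled in $B$, so its members also survive line 4.

Conversely, let $b$ belong to the final $B$. Choose a finite set $B_0\subseteq B$ containing $b$ and all the behaviours needed to derive the enabled letters in both directions. Since $\mathrm{cone}(\delta(B))$ is now a subspace, it contains $-\sum_{b'\in B_0}\delta(b')$. This integer vector is thus a nonnegative combination of vectors of $\delta(B)$, and the coefficients can be taken rational.

Clearing denominators gives a balanced population within $B$ that contains $B_0$. It is enabled, because $B_0$ enables all letters of all scripts occurring in $B$. By Theorem 1, a multiple of it has a schedule. ∎

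**Proof of Theorem 2.** By Lemma 2, the RN is unsafe exactly when some set $\Pi$ considered in line 1 is the set of profiles of a population with a schedule. A union of populations with schedules has a schedule. So it suffices to find, for each $\tau\in\Pi$ separately, such a population that contains $\tau$ and has all its profiles in $\Pi$. By Proposition 1, line 6 decides precisely this. ∎

**Proof of Theorem 3.** Inequalities are strict and occur positively. By a small perturbation, we may therefore assume that all numerical values in an execution are distinct.

By acyclicity, there are finitely many satisfiable complete quantifier-free database types in any fixed list of variables, and they are computable. We try each possibility for the finite substructure $D_0$ generated by the constants, and use only types consistent with it.

Extend each profile by the database type of the object and the order of its $d$ numerical attributes. Extend each script by a joint database type of its two ends and a linear order on their $2d$ numerical attributes, both consistent with its profiles. These annotations determine the truth of all conditions, which $A$ can now check. It remains to ensure that they can be realized by actual values.

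*Numbers.* If $d>0$, prefix each script with $2d-1$ comparison events, one for each gap between consecutive attributes in its order. Before its open events, $A$ runs a prelude with $d$ silent markers, one for each attribute, in increasing order. A comparison event must be emitted in the prelude, after exactly those markers of the object that lie below its gap. This needs only finite control.

Given an execution with values, place each comparison event at a distinct point of its gap, and place the rest of the schedule later. Conversely, given a schedule, assign times to the markers and use them as values. Consecutive attributes in a script's order lie on opposite sides of their comparison event. So every annotated order is realized.

*Database values.* We use the following result of Evans et al. [2021, Theorem 1.7]. In a free amalgamation class of finite structures with relations and unary partial functions, every structure $D$ has a finite extension $D'$ in the class such that every isomorphism between substructures of $D$ extends to an automorphism of $D'$.

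This applies to the finite database instances extending $D_0$. Delete $D_0$, and use new relation symbols to record sorts and all atoms involving deleted elements. The remaining requirements are that tuples are well-sorted and that each function has exactly one value, different from $\mathsf{undef}$, on each element of its source sort. They are preserved by substructures and free amalgams.

Take an annotated execution. By amalgamating over $D_0$, choose a finite instance $D$ that contains a tuple $a_x$ realizing the type of each object $x$, and a pair $(c_\ell^+,c_\ell^-)$ realizing the joint type of each relationship $\ell$. Let $\Gamma$ be the automorphism group of the extension $D'$. If $\ell$ joins $x$ on side $+$ to $y$ on side $-$, choose $g_\ell^+,g_\ell^-\in\Gamma$ with

$$g_\ell^+(a_x)=c_\ell^+,\qquad g_\ell^-(a_y)=c_\ell^-.$$

We lift the execution to a covering graph, in the manner of Angluin [1980]. Its objects are the pairs $(x,g)$ with $g\in\Gamma$. They have database attributes $g(a_x)$ and the numerical attributes of $x$. Its relationship $(\ell,g)$ joins $(x,gg_\ell^+)$ to $(y,gg_\ell^-)$. The ends carry the tuples $g(c_\ell^+)$ and $g(c_\ell^-)$, which have the required joint type.

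Each $(x,g)$ has exactly one copy of each relationship of $x$. Hence queries keep their truth values, and the tree of each step lifts to disjoint trees that can be executed one after another. We obtain an execution over the finite database $D'$ with the same profiles.

Lemma 2 therefore holds for the extended machine, and the proofs of Proposition 1 and Theorem 2 apply unchanged. ∎

**Proof of Theorem 4.** *Case 1.* Consider maps on the positive integers of the form $g(n)=a_in$ for $n\equiv i\pmod p$, where the $a_i$ are positive rationals. Given $g$ and $n_0$, it is undecidable whether some iterate of $n_0$ equals $1$ [Conway, 1972].

Call a step along a single relationship a *tick*, whichever move it performs. Since $R$ has a reachable cycle, a relationship can tick any number of times. Use three kinds of objects:

- A *starter* ticks $n_0$ times on side $+$.
- A *stopper* ticks once on side $-$.
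- A *relay* chooses $0\le i<p$, and ticks $i$ times on side $-$ and $a_ii$ times on side $+$. It then repeats, any number of times, $p$ ticks on side $-$ and $a_ip$ ticks on side $+$.

The numbers $a_ii$ and $a_ip$ are integers because $g$ is integer-valued. The unsafe sentence says that a starter exists, that all objects have finished, and that each object has exactly one relationship on each side listed for its kind and no others.

If this sentence holds, the component of a starter is a path of relays ending in a stopper. Its tick counts are $n_0,g(n_0),\dots,1$. Conversely, given such a sequence, build the path and interleave the ticks inductively. At each relay, insert its ticks on side $+$ among the already scheduled ticks on side $-$, as its own run requires.

*Case 2.* Let an object simulate a two-counter machine. Counter $i$ is the number of its relationships on side $+$ in state $r_i$. An increment moves a relationship from the initial state to $r_i$, and a decrement moves one from $r_i$ to a final state. The partners are passive objects that accept any single move on side $-$. A zero test is a local step with guard $n_{+,r_i}=0$. Some object can reach the halting state exactly when the machine halts.

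With more counters and a single final test that all are zero, this construction is admissible and encodes Petri net reachability. That problem is Ackermann-hard [Czerwiński and Orlikowski, 2021; Leroux, 2021].

*Case 3.* The unique leader simulates a finite automaton with a FIFO queue that is never empty. Control-state reachability for such automata is undecidable. The other objects are cells. A live cell stores a letter and flags indicating whether it is the head or the last cell. There are three kinds of steps:

- To initialize, the leader turns a fresh cell into the head and last cell.
- To enqueue, the leader, the last cell and a fresh cell synchronize along two unused relationships. The relationship between the cells enters the state *next*, with the old cell on side $+$. The fresh cell stores the letter and becomes last.
- To dequeue, the leader synchronizes with the head along an unused relationship, and the head synchronizes with its successor along *next*. The head reports its letter and retires, and the successor becomes the head.

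Each kind of step has its own moves, which carry the letter, and each rule prescribes its moves exactly. Every relationship moves at most twice, and no rule is testing. Since the leader is unique, the live cells always form a single queue. Every finite run of the automaton is simulated on a suitable initial graph, and the leader has no other runs. ∎
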